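# On the Soundness of Causal Jointrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal treewidth bounds the cost of Bayesian network inference because of a theorem by Chen and Darwiche: message passing remains exact after a jointree is thinned. Its proof follows the messages through a carefully ordered sequence of thinning steps. We give a shorter proof that handles all steps at once. Each connected region in which a variable survives receives its own clone of that variable. Message passing is exact for the clones, and the mechanisms force all clones of a variable to agree. The argument is self-contained and covers every thinning. It also identifies precisely which reductions of separators are sound, and leads to short proofs of the accompanying results on thinning rules and complete replication.

## INTRODUCTION

Treewidth [Robertson and Seymour, 1986] is the standard measure of how hard exact inference is on a Bayesian network. The jointree algorithm, for example, computes marginals at a cost exponential only in treewidth; see [Darwiche, 2009, Ch 7 & 9]. One can do better when some variables are known to be functions of their parents, even if the functions are unknown. Darwiche [2020] achieved this by duplicating the factors of such variables and then deleting variables from jointree separators, a process now called *thinning*. The resulting parameter, *causal treewidth*, can stay constant while treewidth grows [Darwiche, 2021].

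Chen and Darwiche [2022], cited below as CD, gave a general definition of thinning and used it to define causal treewidth. Their central result, CD Theorem 7, says that every thinning preserves the correctness of message passing. Theirs is the only proof for arbitrary thinnings that we know of. It first expresses a thinning as a sequence of rule applications, using a path-augmentation argument (CD Lemmas 1 and 3, Theorem 11). It then sorts the sequence in reverse topological order, introduces a strengthened notion of connectivity (CD Lemma 5), and extends an identity of Darwiche [2020] to nested sums (CD Lemma 6). Finally, it examines the effect of each rule on every edge, with cases that depend on where the edge lies.

Our goal is to replace this analysis by a change of variables. We never compare the messages before and after a deletion, so we need no ordering of the variables being thinned, no strengthened connectivity and no special identities for summing out mechanisms. The only algebra is distributivity. The combinatorial part also shrinks, as we use the maximality of a thinning directly.

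The ingredients have precedents. Choi et al. [2007] showed that summing out a variable prematurely amounts to exact inference on a network with clones. Their clones are roots with uniform priors, which yields upper bounds. Shpitser and Pearl [2007, Lemma 2] used the fact that nodes with the same mechanism and equal parents are equal. Darwiche [2020, Section 3.3] gave replicas distinct names as a heuristic for constructing a jointree, but restored the names before thinning. CD Lemma 2 shows that the thinning rules keep variables connected to their mechanisms. Our contribution is to read the clones off the *thinned* jointree, after which these ideas prove soundness directly.

We begin with a motivating example and the needed definitions. We then give a condition under which message passing is exact and show that thinnings satisfy it. This establishes the main result, Theorem 3. We close by recovering CD Theorems 8–12 and 15. All proofs are in the appendix, and none relies on a cited result.

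## MOTIVATION AND PRELIMINARIES

We write $X$ for a variable with finitely many values, $x$ for a value, $\mathbf X$ for a set of variables and $\mathbf x$ for an instantiation. A *factor* assigns a non-negative number to each instantiation of the variables it mentions. Factors are multiplied pointwise. We write $f^{\downarrow\mathbf Z}$ for the result of summing out those variables of $f$ that are not in $\mathbf Z$.

Fix a directed acyclic graph (DAG) in which each variable $X$ with parents $\mathbf P$ has a *family factor* $f_X(X,\mathbf P)$.

**Definition 1.** The factor $f_X$ is a *mechanism* iff, for each $\mathbf p$, the entry $f_X(x,\mathbf p)$ is $1$ for exactly one value $x$ and is $0$ for the others.

Some variables are declared *functional*, and their family factors must be mechanisms. The other family factors are arbitrary. We also allow additional factors over the same variables, such as evidence indicators. Let $\Phi$ be the product of all these factors.

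**Definition 2.** A *replication* is a multi-set with one or more copies of $f_X$ for each functional variable $X$, and exactly one copy of every other factor.

The product of any replication is $\Phi$, since a mechanism equals its own square.

To see the idea of the proof, take the DAG with edges $A\to X$, $X\to Y$ and $X\to Z$, where $X$ is functional. A thinned computation of $\Phi^{\downarrow\{A\}}$ uses two copies of $f_X$ and sums out $X$ twice:
$$\Big(\sum_{XY} f_A f_X f_Y\Big)\Big(\sum_{XZ} f_X f_Z\Big).$$
Giving the two summation variables different names turns this into
$$\sum_{X^1X^2YZ} f_A(A)\,f_X(X^1,A)\,f_Y(Y,X^1)\,f_X(X^2,A)\,f_Z(Z,X^2).$$
Every term with $X^1\ne X^2$ vanishes, and the remaining terms add up to $\Phi^{\downarrow\{A\}}$. We will see that the general case works the same way.

## COMPUTING MARGINALS

**Definition 3.** A *jointree* for a replication is a tree together with a distribution of the factors among its leaves, with at least one factor per leaf. The *separator* $\mathbf S_{ij}$ consists of the variables mentioned by factors on both sides of edge $(i,j)$.

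A leaf that holds one or more copies of $f_X$ is a *host of $X$*. Every variable has a host, and a non-functional variable has only one. Let $F_i$ be the product of the factors at node $i$, with $F_i=1$ at internal nodes.

**Definition 4.** A *labeling* $\mathbf L$ assigns a set $\mathbf L_{ij}=\mathbf L_{ji}\subseteq\mathbf S_{ij}$ to each edge. The *cluster* of node $i$ is $\mathbf C_i=\mathrm{vars}(F_i)\cup\bigcup_j\mathbf L_{ij}$. The *width* of the labeling is $\max_i|\mathbf C_i|-1$.

We write $\mathbf L\subseteq\mathbf L'$ when the inclusion holds at every edge. A labeling defines *messages* by the usual recursion, in which $k$ ranges over the neighbors of $i$:
$$M_{ij}=\Big(F_i\prod_{k\ne j}M_{ki}\Big)^{\downarrow\mathbf L_{ij}}.\tag{1}$$
We call the labeling *exact* iff, for all edges $(i,j)$ and all nodes $i$,
$$M_{ij}M_{ji}=\Phi^{\downarrow\mathbf L_{ij}}
\qquad\text{and}\qquad
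F_i\prod_k M_{ki}=\Phi^{\downarrow\mathbf C_i}.\tag{2}$$
The second equation, taken at a host of $X$, provides the marginal over the family of $X$.

## EXPLOITING UNKNOWN MECHANISMS

Given a labeling, an *$X$-edge* is an edge whose label contains $X$. An *$X$-path* is a path of $X$-edges, possibly of length zero. The nodes whose clusters contain $X$, together with the $X$-edges, form a forest. We call its connected components the *$X$-regions*.

**Definition 5.** A labeling is *grounded* iff, for every variable $X$, each $X$-region contains a host of $X$.

This condition is all that message passing needs.

**Theorem 1.** *Every grounded labeling is exact.*

The proof gives each $X$-region its own clone of $X$, as in the example. Each clone then occupies a connected part of the tree, so the classical jointree argument applies. Groundedness ensures that when a variable has several clones, each of them obeys its mechanism.

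## THINNING JOINTREES

**Definition 6.** A labeling is *admissible* iff, for every functional variable $X$:

- (a) no $X$-path joins two distinct hosts of $X$; and
- (b) no internal node is incident to exactly one $X$-edge.

A *thinning* is an admissible labeling that is maximal under $\subseteq$.

This is CD Definition 8. Their condition (a) says, edge by edge, that no edge lies on an $X$-path between two hosts. Their conditions (b) and (c) state our condition (b) at the two ends of an edge. A jointree equipped with a thinning is called a *causal jointree*.

Each condition comes with a rule for a functional variable $X$. These are the rules of CD Theorem 10, in the two-rule form of Han et al. [2023].

- **Rule (a).** Delete $X$ from one edge of an $X$-path that joins two distinct hosts of $X$.
- **Rule (b).** If an internal node is incident to exactly one $X$-edge, delete $X$ from that edge.

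A labeling is therefore admissible precisely when no rule applies to it.

**Theorem 2.** *(i) The separators form a grounded labeling, and both rules preserve groundedness. (ii) Every thinning can be obtained from the separators by applications of Rule (a) followed by applications of Rule (b).*

Part (ii) is the content of CD Theorems 11 and 12. The main result is now immediate.

**Theorem 3 (CD Theorem 7).** *Every thinning of every jointree for a replication is exact.*

The remaining results are not needed for Theorem 3. The first replaces maximality by conditions that are easy to check.

**Theorem 4.** *The following are equivalent for a labeling $\mathbf L$.*

1. *$\mathbf L$ is a thinning.*
2. *$\mathbf L$ agrees with the separators on non-functional variables and satisfies Definition 6(b), and every leaf that mentions a functional variable $X$ is joined by an $X$-path to exactly one host of $X$.*
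3. *$\mathbf L$ is admissible and grounded.*

*Consequently, applying the rules to exhaustion turns any grounded labeling into a thinning.*

The equivalence of 1 and 2 is CD Theorem 9, where labels are understood to be subsets of separators and copies of a mechanism at the same leaf count as one. The last statement includes CD Theorem 10.

We also have a converse to Theorem 1.

**Theorem 5.** *Suppose every variable has at least two values. If a labeling is not grounded, then the first equation of (2) fails for some edge and some choice of factors in which all family factors are mechanisms. This applies to every labeling strictly contained in a thinning.*

Hence, a labeling is exact for all choices of factors iff it is grounded. CD Theorem 8 says that a particular identity cannot justify a further deletion from a thinning. Theorem 5 shows that no argument can, as long as the factors are unknown.

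## MECHANISM REPLICATION

In this section there are only family factors. A copy of $f_Y$ is *$X$-feeding* iff $X$ is a parent of $Y$.

**Definition 7.** The *width* of a replication is the least width of any thinning of any of its jointrees. A replication is *complete* iff, for each functional $X$, it has $\max(1,n_X)$ copies of $f_X$, where $n_X$ counts its $X$-feeding factors with multiplicity.

These counts can be determined by visiting children before parents, so there is exactly one complete replication. Groundedness lets us fit it directly into any causal jointree.

**Theorem 6 (CD Theorem 15).** *No replication has a smaller width than the complete replication.*

## CONCLUSION

We showed that message passing on a causal jointree is classical message passing over clones, and that these clones agree on every instantiation of nonzero weight. Soundness thus rests on one property: each region of a variable must contain its family factor. This property is also necessary when the factors are unknown, and it accounts for the behavior of the thinning rules and the optimality of complete replication.

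## PROOFS

The first three subsections contain the entire proof of the main result.

### PROOF OF THEOREM 1

Fix a labeling. For each $X$-region, create a new variable with the same values as $X$, called a *clone* of $X$. At node $i$, rename each $X\in\mathbf C_i$ to the clone of the $X$-region that contains $i$. We mark renamed objects with a hat.

The renaming at a node is one-to-one, and the renamings at neighbors $i$ and $j$ agree on $\mathbf L_{ij}$. Hence $\hat F_i$, $\hat{\mathbf C}_i$, $\hat{\mathbf L}_{ij}$ and $\hat M_{ij}$ are well defined, and recursion (1) holds with hats. Let $\hat\Phi=\prod_i\hat F_i$.

The following lemma is the textbook jointree argument, applied to the clones.

**Lemma 1.** *For any labeling, $\hat M_{ij}\hat M_{ji}=\hat\Phi^{\downarrow\hat{\mathbf L}_{ij}}$ and $\hat F_i\prod_k\hat M_{ki}=\hat\Phi^{\downarrow\hat{\mathbf C}_i}$.*

*Proof.* Let $\hat\Phi_{ki}$ be the product of $\hat F_l$ over the nodes $l$ on the $k$-side of edge $(k,i)$. Since regions are connected, we have:

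> (∗) If a clone occurs in $\hat\Phi_{ki}$ but not in $\hat{\mathbf L}_{ki}$, then its region lies entirely on the $k$-side. It therefore occurs in no renamed factor or cluster on the $i$-side.

We claim that $\hat M_{ij}=\hat\Phi_{ij}^{\downarrow\hat{\mathbf L}_{ij}}$. By induction on the number of nodes on the $i$-side of $(i,j)$,
$$\hat M_{ij}
=\Big(\hat F_i\prod_{k\ne j}\hat\Phi_{ki}^{\downarrow\hat{\mathbf L}_{ki}}\Big)^{\downarrow\hat{\mathbf L}_{ij}}
=\Big(\hat F_i\prod_{k\ne j}\hat\Phi_{ki}\Big)^{\downarrow\hat{\mathbf L}_{ij}}
=\hat\Phi_{ij}^{\downarrow\hat{\mathbf L}_{ij}}.$$
The middle equality is distributivity: by (∗), a clone eliminated by an inner sum occurs neither in the other terms nor in $\hat{\mathbf L}_{ij}$.

Now substitute the claim into the two products of the lemma. By (∗), the sums again move outside the product. They eliminate exactly those clones of $\hat\Phi$ that are outside $\hat{\mathbf L}_{ij}$ in the first case, and outside $\hat{\mathbf C}_i$ in the second. □

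*Proof of Theorem 1.* Suppose the labeling is grounded. Every region then contains a host, so every clone occurs in $\hat\Phi$. Call an instantiation of the clones *uniform* iff clones of the same variable receive the same value. Uniform instantiations correspond one-to-one to instantiations of the original variables, and $\hat\Phi$ equals $\Phi$ under this correspondence.

On any other instantiation, $\hat\Phi$ is zero. Indeed, let $X$ be the first variable in a topological order that has two clones with different values. Both of their regions contain a host of $X$, so $X$ is functional. By the choice of $X$, the copies of $f_X$ at these two hosts are evaluated at the same parent values. They are evaluated at different values of $X$, so one of them is zero.

Hence only uniform instantiations contribute to the sums in Lemma 1. Restricting those sums to uniform instantiations and removing the hats gives (2). □

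### PROOF OF THEOREM 2

(i) Under the separators, the $X$-edges are exactly the edges on paths between leaves that mention $X$. So there is a single $X$-region, and it contains every host of $X$. Rule (a) cuts an $X$-region into two regions, each containing one of the two hosts. Rule (b) removes a pendant node from an $X$-region. This node is internal in the jointree and so is not a host. The rest of the region stays connected and keeps its hosts.

(ii) Let $\mathbf L^*$ be a thinning. Start from $\mathbf L=\mathbf S$ and maintain $\mathbf L^*\subseteq\mathbf L$ as follows.

While Rule (a) applies to some $X$-path of $\mathbf L$, use it on an edge of that path that is not an $X$-edge of $\mathbf L^*$. Such an edge exists because $\mathbf L^*$ satisfies Definition 6(a).

Then apply Rule (b) for as long as possible. It never deletes an $X$-edge of $\mathbf L^*$: that edge would be the only $X$-edge of $\mathbf L^*$ at an internal node, contrary to Definition 6(b).

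Deletions create no new $X$-paths, so the final $\mathbf L$ is admissible. It contains $\mathbf L^*$, so it equals $\mathbf L^*$ by maximality. □

### PROOF OF THEOREM 3

A thinning is grounded by Theorem 2, and is therefore exact by Theorem 1. □

### PROOF OF THEOREM 4

If $X$ satisfies Definition 6(b), then every $X$-edge lies on an $X$-path between two leaves that mention $X$. To see this, extend the edge to a maximal $X$-path. Its ends are leaves by (b), and they mention $X$ because labels are contained in separators.

The next lemma adapts the argument of CD Theorem 10.

**Lemma 2.** *If $\mathbf L\subseteq\mathbf L'$, where $\mathbf L$ is grounded and $\mathbf L'$ is admissible, then $\mathbf L=\mathbf L'$.*

*Proof.* Suppose $X\in\mathbf L'_{ij}\setminus\mathbf L_{ij}$. Choose two leaves that mention $X$, one on each side of $(i,j)$. If $X$ is functional, choose them to be joined by an $X$-path of $\mathbf L'$. In $\mathbf L$, each of these leaves has an $X$-path to a host, and that path cannot cross $(i,j)$. So $X$ has two distinct hosts and must be functional. These hosts are then joined by an $X$-path of $\mathbf L'$, contrary to Definition 6(a). □

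*Proof of Theorem 4.* (1 ⇒ 2) By Theorem 2, a thinning is grounded and arises by deleting only functional variables. Definition 6(a) makes the host unique.

(2 ⇒ 3) The uniqueness condition, applied to the hosts themselves, gives Definition 6(a). For functional $X$, every $X$-region contains a leaf that mentions $X$, by the opening observation, and so contains a host. For non-functional $X$, use Theorem 2(i).

(3 ⇒ 1) Lemma 2 gives maximality.

Finally, exhausting the rules preserves groundedness and ends in an admissible labeling. □

### PROOF OF THEOREM 5

Pick a value $x_0$ for each variable $X$. Let $f_X(x,\mathbf p)$ be $1$ if $x=x_0$ and $0$ otherwise, and set all additional factors to $1$. The entries of $\Phi$ then sum to $1$. Moreover, $\hat\Phi$ is the indicator that every clone whose region contains a host takes its chosen value.

Let $R$ be an $X$-region with no host of $X$. If $R$ has an edge, let $(i,j)$ be one. Otherwise $R$ is a single leaf that mentions $X$, and we let $(i,j)$ be any edge. In both cases, the clone of $R$ belongs to $\mathbf W=\mathrm{vars}(\hat\Phi)\cup\hat{\mathbf L}_{ij}$.

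By Lemma 1, the sum of $M_{ij}M_{ji}$ over the instantiations of $\mathbf L_{ij}$ equals the sum of $\hat\Phi$ over the instantiations of $\mathbf W$. This is at least $2$, since the clone of $R$ is unconstrained. Equation (2) would make it $1$.

Finally, a labeling strictly contained in a thinning is not grounded, by Lemma 2. □

### PROOF OF THEOREM 6

Take a jointree for any replication, with a thinning of width $w$. The thinning is grounded by Theorem 2. We place the factors of the complete replication on the same tree, visiting children before parents and putting every copy of $f_X$ at an old host of $X$.

When we reach $X$, all $X$-feeding factors have been placed, each at a leaf whose old cluster contains $X$. For each such factor, select an old $X$-path from its leaf to an old host of $X$. If $X$ is functional and has children, put one copy of $f_X$ at the host end of each selected path. Otherwise, put a single copy at an old host of $X$. In the latter case, either no path was selected or the old host is unique. Thus every selected $X$-path ends at a new copy of $f_X$, and the placed factors form the complete replication.

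Discard the old factors, and keep the smallest subtree containing all leaves that received new ones. Label an edge with $X$ iff it lies on a selected $X$-path. Both ends of such a path mention $X$, so these labels lie within the new separators. The labeling is grounded by construction, and each new cluster is contained in the old cluster of the same node. By Theorem 4, exhausting the rules yields a thinning of width at most $w$. □
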